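# Superconvergence of splitting schemes for Hawkes processes with Erlang memory and their diffusion approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevallier, Melnykova and Tubikanec (2020) proposed Lie–Trotter and Strang splitting schemes for the diffusion approximation of a two-population Hawkes network with Erlang kernels, and proved mean-square order 1. We show that, for the membrane potentials, the order of these schemes grows without bound with the smaller memory order $\eta\ge1$. The spiking rates are assumed to be positive, bounded, non-decreasing and smooth, with derivatives dominated by the rate itself. First, under a suitable coupling, the pathwise order on bounded time intervals is $\eta+1/2$. This holds in mean square from a deterministic start, once a fixed number of initial steps is reweighted, and in mean for the unmodified schemes at equilibrium. Second, no coupling gives a higher order. Third, in the same two settings, the weak order for smooth test functions is at least $2\lfloor\eta/2\rfloor+2$, with equality for the Lie–Trotter scheme at equilibrium. Finally, with Poisson variables in place of Gaussian ones, the same weak order holds for the Hawkes network itself. At equilibrium, the constants may depend on the number of neurons.

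**Keywords:** Hawkes processes, Erlang kernels, hypoelliptic diffusions, splitting schemes, superconvergence, coupling, invariant measures

**Classification:** 60H35, 65C30, 60G55, 60J25

## Introduction

Hawkes processes describe networks in which each spike changes the future firing rates of other neurons. For mean-field networks with Erlang memory kernels, Ditlevsen and Löcherbach (2017) reduced the dynamics to a finite-dimensional Markovian cascade and derived a diffusion approximation. Each population carries one membrane potential, which determines its firing rate, and a chain of auxiliary memory variables.

Chevallier, Melnykova and Tubikanec (2020), cited below as CMT, simulate this diffusion by Lie–Trotter and Strang splitting. Their Theorem 5 gives mean-square order 1. Their experiments suggest much more. With a time step as large as $0.7$, both schemes reproduce the oscillations and the stationary densities of the potentials. The main visible defect of the Lie–Trotter scheme concerns the memory variables. This raises the question studied here: *what is the true order of these schemes for the potentials, and how does it depend on the memory?*

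General theory points to an order of at most 2. A random substep cannot be run backwards in time, and splittings with non-negative coefficients have order at most 2 for generic equations, even after a change of variables (Blanes and Casas, 2005). The cascade is not generic. An Erlang kernel of order $\eta$ vanishes to order $\eta$ at the origin, so inputs arriving at nearby times hardly interact.

Our answer has three parts, all under the smoothness assumption (A) below. They concern the unmodified schemes at equilibrium, and the schemes started from a point with finitely many steps reweighted.

1. The numerical potentials can be coupled to those of the diffusion with an error of order $\eta+1/2$ on bounded time intervals.
2. This order is optimal among all couplings.
3. For smooth test functions of the potentials, the weak order is at least $2\lfloor\eta/2\rfloor+2$. This also holds for the Hawkes network and its Poisson splitting.

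For the memory orders $(3,2)$ used by CMT, the pathwise order is $5/2$ and the weak order is $4$. A step still requires one rate evaluation and one scalar random variable per population.

The closest results of which we know are the following.

- Mou et al. (2021) and Dang et al. (2025) exploit the smooth paths of higher-order Langevin dynamics. The latter reach the Wasserstein exponent $\eta+1/2$ for chains of length $\eta+1\ge4$, using specially designed multi-stage schemes, additive noise and convexity.
- For ordinary differential equations, Beauchard, Busnot Laurent and Marbach (2024) show that high-order splittings exist when certain Lie brackets vanish. Such brackets vanish here (Lemma 3). Their methods allow negative times for one of the two flows.
- The Poisson Lie–Trotter scheme is the usual binned Hawkes model. Huang and Khabou (2023) prove its convergence. Coutin and Khabou (2024) obtain strong rates of order at most one for the counting process, with general kernels.

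Several tools are borrowed. Improving a pathwise rate by changing the coupling is an idea of Davie (2014) and Alfonsi, Jourdain and Kohatsu-Higa (2014). Our coupling uses functions with the moment properties of coiflets (Daubechies, 1993), adapted to a boundary in the spirit of Cohen, Daubechies and Vial (1993). The initial weights are Gregory's end corrections. The weak analysis combines the telescoping argument of Talay and Tubaro (1990) with conjugation, as in Vilmart (2015). Superconvergence of a marginal law was found for Langevin splittings at high friction by Leimkuhler and Matthews (2013).

Section 1 describes the processes and the schemes. Section 2 treats the pathwise error and Section 3 the weak error. Two technical lemmas are proved in the Appendix.

## 1 Model and notations

### 1.1 The cascade and its diffusion approximation

There are two populations, indexed by $k$ modulo 2, with $N_k$ neurons each. We put $N=N_1+N_2$ and assume that both ratios $N_k/N$ exceed a fixed positive constant. Fix $c_k=\pm1$, $\nu_k>0$ and integers $\eta_k\ge1$, and set
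$$\eta=\min(\eta_1,\eta_2),\qquad p=2\lfloor\eta/2\rfloor+2,\qquad \varepsilon_k=1/N_{k+1}.$$
A state is a vector $x=(x^{k,j})\in\mathbb R^\kappa$, where $1\le j\le\eta_k+1$ and $\kappa=\eta_1+\eta_2+2$. Its *potentials* are $v(x)=(x^{1,1},x^{2,1})$. Define
$$(Ax)^{k,j}=-\nu_kx^{k,j}+x^{k,j+1},\qquad x^{k,\eta_k+2}:=0,$$
and let $e_k$ be $c_k$ times the basis vector of index $(k,\eta_k+1)$. We call $d=\eta_k+1-j$ the *depth* of $x^{k,j}$. Then
$$(e^{tA}e_k)^{k,j}=c_ke^{-\nu_kt}\,t^d/d!.\tag{1}$$
For $j=1$ and $t\ge0$ this is the Erlang kernel $h_k(t)$, which we extend by zero to $t<0$.

The spiking rates satisfy the following condition, which holds for instance for logistic functions.

**(A)** Each $f_k$ is positive, bounded, non-decreasing and $C^\infty$, and $|f_k^{(n)}|\le C_nf_k$ for all $n\ge1$.

It implies that $f_k$ and $\sqrt{f_k}$ have bounded derivatives of all orders, and that $f_k(y)\ge ce^{-C|y|}$. Put $a_k(x)=f_{k+1}(x^{k+1,1})$, which we also regard as a function of $v(x)$.

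The *Markovian cascade* $\bar X$ follows the flow $e^{tA}$ and jumps by $\varepsilon_ke_k$ at rate $a_k/\varepsilon_k$. These jumps are the spikes of population $k+1$. The *diffusion approximation* solves
$$dX_t=AX_t\,dt+\sum_ke_k\Big(a_k(X_t)\,dt+\sqrt{\varepsilon_ka_k(X_t)}\,dW^k_t\Big).\tag{2}$$
We write $V_t=v(X_t)$.

### 1.2 The splitting schemes

If $A$ is replaced by $0$, the potentials do not move and both processes can be sampled exactly. After a time $\tau$ the state is $\psi_\tau(x)=x+\sum_ke_k\zeta^k$, where the $\zeta^k$ are independent and
$$\zeta^k=\tau a_k(x)+\sqrt{\tau\varepsilon_ka_k(x)}\,\xi^k,\quad \xi^k\sim\mathcal N(0,1),\qquad\text{or}\qquad \zeta^k\sim\varepsilon_k\,\mathrm{Poisson}\big(\tau a_k(x)/\varepsilon_k\big).$$
We call these a Gaussian and a Poisson *kick* of length $\tau$.

Let $\Delta\in(0,1]$, $\theta\in\{0,1/2\}$, $t_i=i\Delta$ and $s_i=(i+\theta)\Delta$. Given weights $w_i>0$, define
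$$\tilde X_{t_{i+1}}=e^{(1-\theta)\Delta A}\,\psi_{w_i\Delta}\big(e^{\theta\Delta A}\tilde X_{t_i}\big).$$
This is the Lie–Trotter scheme for $\theta=0$ and the Strang scheme for $\theta=1/2$. It extends to all times by
$$\tilde X_t=e^{tA}\tilde X_0+\sum_{s_i<t}\sum_ke^{(t-s_i)A}e_k\zeta_i^k,\qquad \tilde V_t=v(\tilde X_t).\tag{3}$$

The *plain* scheme has $w_i\equiv1$. With Gaussian kicks it is the scheme of CMT. To define the initial correction, let
$$F(z)=\frac{e^{\theta z}}{e^z-1}-\frac1z=\sum_{j\ge0}F_jz^j .$$
In terms of Bernoulli polynomials, $F_j=B_{j+1}(\theta)/(j+1)!$. Thus
$$F_0=\theta-\tfrac12,\qquad F_j\ne0\ \text{ for odd } j,\qquad F_j=0\ \text{ for even } j\ge2.\tag{4}$$
The *corrected* scheme uses fixed positive weights, equal to $1$ from some index $i_0$ on, such that
$$\sum_i(w_i-1)e^{(i+\theta)z}=F(z)+O(z^{2\eta+1}).\tag{5}$$
For $\theta=0$ and $\eta=1$, one may take $(w_0,w_1,w_2)=(3/8,\,7/6,\,23/24)$.

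Such weights always exist. Condition (5) says that $\sum_i(w_i-1)U(i+\theta)=\sum_jF_jU^{(j)}(0)$ for all polynomials $U$ of degree at most $2\eta$. Modify only $w_0,w_L,\dots,w_{2\eta L}$. The condition then determines these weights through the choices $U(s)=\ell_l((s-\theta)/L)$, where $\ell_l$ are the Lagrange polynomials of the nodes $0,\dots,2\eta$. As $L\to\infty$, we get $w_{lL}\to1+F_0\mathbf 1_{l=0}\ge1/2$.

### 1.3 Notations and a priori bounds

Constants $C,c>0$ do not depend on $\Delta$ or $N$, while $C_N$ may depend on $N$. The $L^q(\Omega)$ norm is $\|\cdot\|_q$. We fix $0<\gamma<\min_k\nu_k$ and a norm on $\mathbb R^\kappa$ with $|e^{tA}x|\le e^{-\gamma t}|x|$ for $t\ge0$.

Per unit of time, the input to population $k$ has conditional log-Laplace transform $a_k(z+\varepsilon_kz^2/2)$ or $a_k(e^{\varepsilon_kz}-1)/\varepsilon_k$. Both are at most $C|z|$ for bounded $z$. Since $e^{tA}$ decays exponentially, each $Z\in\{X,\bar X,\tilde X\}$ satisfies
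$$\sup_{t\ge0}\mathbb E\big[e^{r|Z_t-e^{tA}Z_0|}\,\big|\,Z_0\big]\le C_r\qquad\text{for all } r>0.\tag{6}$$
The plain scheme is a Feller chain, so (6) shows that it has an invariant law. We denote any such law by $\pi^\Delta$. By (6), all invariant laws considered here have exponential moments bounded uniformly in $\Delta$ and $N$.

The generator of either continuous-time process is $\mathcal A+\mathcal B$, with $\mathcal Ag=Ax\cdot\nabla g$ and $\mathcal Bg=\sum_ka_kD_k[e_k]g$. Here
$$D_k[z]g=\partial_zg+\tfrac{\varepsilon_k}2\partial_z^2g\qquad\text{or}\qquad D_k[z]g=\frac{g(\cdot+\varepsilon_kz)-g}{\varepsilon_k}.$$
Let $P_t$, $S_t$ and $K_t$ be the semigroups of $\mathcal A+\mathcal B$, $\mathcal A$ and $\mathcal B$. Put
$$\|g\|_{m,r}=\max_{|\alpha|\le m}\sup_xe^{-r|x|}|\partial^\alpha g(x)|.$$
Let $\mathcal E$ be the space of smooth $g$ such that, for each $m$, this norm is finite for some $r$.

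**Lemma 1 (Semigroup bounds).** *Suppose that (A) holds, and let $m,r\ge0$. For both the diffusion and the cascade, and for $g\in\mathcal E$:*

*(i) For each $T$, one has $\|P_tg\|_{m,r}+\|K_tg\|_{m,r}\le C\|g\|_{m,r}$ for $t\le T$.*

*(ii) There is a unique invariant law $\pi$. For some $r'$ and $\lambda>0$, which may depend on $N$ but not on $g$,*
$$\|P_tg-\pi(g)\|_{m,r'}\le C_Ne^{-\lambda t}\|g\|_{m,r},\qquad t\ge0.$$

The proof is in Appendix A.1.

## 2 Pathwise order of the splitting schemes

In this section the kicks are Gaussian, and
$$\delta=\Delta^{\eta+1}+\frac{\Delta^{\eta+1/2}}{\sqrt N}.$$

### 2.1 Strong error bound under a new coupling

**Theorem 1 (Pathwise superconvergence).** *Suppose that (A) holds. Let $\theta\in\{0,1/2\}$ and $T>0$.*

*(i) The diffusion and the corrected scheme, both started from $x_0$, can be coupled so that*
$$\sup_{t\le T}\|V_t-\tilde V_t\|_2\le C\delta .$$

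*(ii) The diffusion started from $\pi$ and the plain scheme started from $\pi^\Delta$ can be coupled so that*
$$\sup_{t\le T}\mathbb E|V_t-\tilde V_t|\le C_N\Delta^{\eta+1/2}.$$

The usual coupling takes $\xi_i$ proportional to the increment of $W$ over $[t_i,t_{i+1}]$. This replaces the kernel in the stochastic integral by a step function, and produces an error of order $\Delta$ even for constant rates. We use a different orthonormal system, constructed in Appendix A.2.

**Lemma 2 (Orthonormal system).** *Let $(w_i)$ be corrected weights. There are $M\ge1$ and uniformly bounded orthonormal functions $(\phi_i)_{i\ge0}$ in $L^2(\mathbb R_+)$ such that $\phi_i(s)=0$ for $|s-i-\theta|>M$ and*
$$\sum_i\sqrt{w_i}\,U(i+\theta)\phi_i(s)=U(s),\qquad s\ge0,$$
*for every polynomial $U$ of degree at most $\eta$.*

Taking $U=1$ gives $\int\phi_i=\sqrt{w_i}$. Hence the operator
$$\Pi g(s)=\sum_i\sqrt{w_i}\,g(s_i)\phi_i(s/\Delta)$$
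fixes the polynomials of degree at most $\eta$ and satisfies
$$\int\Pi g=\Delta\sum_iw_ig(s_i),\qquad\int|\Pi g|^2=\Delta\sum_iw_ig(s_i)^2.\tag{7}$$

Let $\tilde X_0$ equal $x_0$ or have law $\pi^\Delta$. Let $W$ be an independent Brownian motion, and $\mathcal F_t=\sigma(\tilde X_0,W_s:s\le t)$. We drive the scheme, plain or corrected, by
$$\xi^k_i=\Delta^{-1/2}\int_0^\infty\phi_i(s/\Delta)\,dW_s^k .$$
These variables are independent and standard normal, so the law of the scheme is unchanged. However, $\xi_i$ depends on $W$ up to time $s_i+M\Delta$. To recover adaptedness, we introduce the forecast
$$\check V_t=v\big(e^{(t-\tau)A}\tilde X_\tau\big),\qquad\tau=(t-2M\Delta)_+,$$
which is $\mathcal F_{(t-M\Delta)_+}$-measurable. We then define the Itô process
$$d\hat X_t=A\hat X_t\,dt+\sum_ke_k\Big(a_k(\check V_t)\,dt+\sqrt{\varepsilon_ka_k(\check V_t)}\,dW_t^k\Big),\qquad\hat X_0=\tilde X_0.$$
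It also satisfies (6). The next result shows that $\hat X$ almost solves (2) and has almost the same potentials as the scheme.

**Proposition 1 (Uniform defect bound).** *Suppose that (A) holds. For the corrected scheme and all $t\ge0$,*
$$\|\tilde V_t-\check V_t\|_2+\|\tilde V_t-v(\hat X_t)\|_2\le C\delta .$$
*For the plain scheme, the same holds with $\delta+e^{-\gamma t}$ in place of $\delta$.*

*Proof.* The difference $\tilde V_t-\check V_t$ consists of a bounded number of terms of (3). In each term the kernel is $O(\Delta^\eta)$ and the kick is $O(\Delta+\sqrt{\Delta/N})$ in $L^2$. Therefore
$$\|\tilde V_t-\check V_t\|_2\le C\delta.\tag{8}$$

*Step 1: interpolation.* Fix $t$ and $k$. Let $b$ be $a_k$ or $\sqrt{a_k}$, and put
$$g(s)=h_k(t-s)b(\tilde V_s),\qquad\check g(s)=h_k(t-s)b(\check V_s).$$
For $l<\eta$, the function $\mathcal A^lb$ does not depend on the coordinates of depth $0$, so it is unchanged by kicks. Thus $g^{(\eta-1)}$ is absolutely continuous on $[0,t)$, and
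$$g^{(\eta)}(s)=\sum_{l=0}^\eta\binom\eta l(-1)^{\eta-l}h_k^{(\eta-l)}(t-s)\,(\mathcal A^lb)(\tilde X_s).$$
The functions $\mathcal A^lb$ have gradients of polynomial growth. Moreover, $\|\tilde X_u-\tilde X_s\|_4\le C(\Delta+\sqrt{\Delta/N})$ when $|u-s|\le M\Delta$. For such $u,s<t$, (6) gives
$$\|g^{(\eta)}(u)-g^{(\eta)}(s)\|_2\le Ce^{-\gamma(t-s)}\big(\Delta+\sqrt{\Delta/N}\big).$$
Subtract from $g$ its Taylor polynomial of degree $\eta$ at $s$, which $\Pi$ fixes. The integral form of the remainder yields
$$\|\Pi g(s)-g(s)\|_2\le C\delta e^{-\gamma(t-s)},\qquad s<t-M\Delta .$$
For $|s-t|\le M\Delta$, both $g(s)$ and $\Pi g(s)$ are $O(\Delta^\eta)$, because $h_k$ vanishes to order at least $\eta$ at $0$. For larger $s$ both are zero. Consequently,
$$\int\|\Pi g-g\|_2\,ds\le C\delta,\qquad\int\|\Pi g-g\|_2^2\,ds\le C\Delta^{2\eta+1}.\tag{9}$$

*Step 2: drift terms.* Consider the corrected scheme and take $b=a_k$. By (7), the drift contribution to $\tilde V_t^k-\hat X^{k,1}_t$ is $\int(\Pi g-\check g)\,ds$. By (8) and (9), its $L^2$ norm is at most $C\delta$.

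*Step 3: noise terms.* Take $b=\sqrt{a_k}$. The variable $\check g(s_i)$ is $\mathcal F_{(s_i-M\Delta)_+}$-measurable, and $\phi_i(\cdot/\Delta)$ vanishes before that time. So $\Pi\check g$ is adapted, and the noise contribution equals $\sqrt{\varepsilon_k}$ times
$$\sum_i\sqrt{w_i\Delta}\,(g-\check g)(s_i)\,\xi_i^k+\int(\Pi\check g-\check g)\,dW^k .$$
In the sum, the coefficient of $\xi^k_i$ depends only on $\tilde X_0,\xi_0,\dots,\xi_{i-1}$. The terms are therefore orthogonal, and (8) bounds the norm of the sum by $C\delta$. For the integral, write
$$\Pi\check g-\check g=\Pi(\check g-g)+(\Pi g-g)+(g-\check g).$$
Itô's isometry and (7)–(9) bound its norm by $C\Delta^{\eta+1/2}$. Since $\varepsilon_k\le C/N$, the first claim follows.

For the plain scheme, replace the weights $1$ by $w_i$ in the expression (3) for $\tilde V_t$, keeping the values $\tilde V_{s_i}$ as they are. This changes $i_0$ terms, each by $O(e^{-\gamma t})$ in $L^2$. Steps 1–3 apply to the resulting sum. ∎

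*Proof of Theorem 1.* Let $X^{(u)}$ solve (2) on $[u,\infty)$, driven by $W$ and started from $\hat X_u$. Proposition 1 bounds $\|\check V_t-v(\hat X_t)\|_2$. Since $a_k$ and $\sqrt{a_k}$ are Lipschitz, Grönwall's lemma gives
$$\sup_{u\le t\le u+T+1}\|X_t^{(u)}-\hat X_t\|_2\le C(\delta+e^{-\gamma u}).\tag{10}$$
The term $e^{-\gamma u}$ is absent for the corrected scheme. Taking $u=0$ and using Proposition 1 proves (i).

For (ii), let $g\in\mathcal E$ be 1-Lipschitz with $g(0)=0$, and let $J=\lfloor u\rfloor$. By the Markov property of (2),
$$\mathbb Eg(\hat X_u)-\pi(g)=\sum_{j<J}\mathbb E\Big[P_jg(\hat X_{u-j})-P_jg\big(X^{(u-j-1)}_{u-j}\big)\Big]+\mathbb E\big[P_Jg(\hat X_{u-J})-\pi(g)\big].$$
Apply Lemma 1(ii) with $m=1$, the Cauchy–Schwarz inequality, (6) and (10). The right-hand side is at most
$$C_N\sum_{j<J}e^{-\lambda j}\big(\delta+e^{-\gamma(u-j)}\big)+C_Ne^{-\lambda J}.$$
For a sufficiently large grid time $u$, this is at most $C_N\delta$, uniformly in $g$.

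By Kantorovich–Rubinstein duality, there is $X_u\sim\pi$ with $\mathbb E|X_u-\hat X_u|\le C_N\delta$. We take $X_u$ to be a function of $\hat X_u$ and of an independent uniform variable. It is then independent of the increments of $W$ after $u$. Solve (2) from $X_u$ with these increments. Conditioning on the initial values gives $\mathbb E|X_t-X^{(u)}_t|\le C_N\delta$ on $[u,u+T]$. Together with (10) and Proposition 1, this yields $\mathbb E|V_t-\tilde V_t|\le C_N\delta$ on that interval. Shifting time by $u$ preserves the law of the stationary scheme, which proves (ii). ∎

### 2.2 Optimality of the order

**Theorem 2 (Lower bound for every coupling).** *Suppose that (A) holds, and consider either setting of Theorem 1. There is $c>0$ such that, if $N\Delta\le c$, then every coupling satisfies*
$$\max_{t\in I}\mathbb E|V_t-\tilde V_t|\ge c\,\frac{\Delta^{\eta+1/2}}{\sqrt N}$$
*for every set $I$ of $2\eta+2$ consecutive grid times in $[t_{i_0},T]$.*

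*Proof.* Write $I=\{t_{n-\eta-1},\dots,t_{n+\eta}\}$ and choose $k$ with $\eta_k=\eta$. For $i\in\{n,n+\eta\}$, put
$$Y_i=\varepsilon_k^{-1/2}\Delta^{-\eta-1/2}\sum_{l=0}^{\eta+1}(-1)^l\binom{\eta+1}le^{-\nu_kl\Delta}\,V^k_{t_{i-l}},$$
and define $\tilde Y_i$ from $\tilde V$ in the same way.

This finite difference removes the initial condition, whose contribution is $e^{-\nu_kt}$ times a polynomial of degree at most $\eta$. Therefore
$$Y_i=\frac{c_k}{\sqrt\Delta}\int e^{-\nu_k(t_i-s)}\,\Theta\Big(\frac{t_i-s}\Delta\Big)\Big(\varepsilon_k^{-1/2}a_k(V_s)\,ds+\sqrt{a_k(V_s)}\,dW_s^k\Big),$$
where $\Theta(y)=\sum_l(-1)^l\binom{\eta+1}l(y-l)_+^\eta/\eta!$ is the B-spline supported on $[0,\eta+1]$. The variable $\tilde Y_i$ is the corresponding sum over kicks. The drift parts are $O(\sqrt{N\Delta})$, and all four variables are bounded in $L^4$.

The integrands of $Y_n$ and $Y_{n+\eta}$ overlap only on $[t_{n-1},t_n]$. For $y\in[0,1]$,
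$$\Theta(y)\Theta(y+\eta)=\frac{y^\eta(1-y)^\eta}{(\eta!)^2}=:\sigma(y).$$
It follows that
$$\mathbb E[Y_nY_{n+\eta}]=\mathbb Ea_k(V_{t_n})\int_0^1\sigma+O(\sqrt{N\Delta}),\qquad\mathbb E[\tilde Y_n\tilde Y_{n+\eta}]=\mathbb Ea_k(\tilde V_{t_n})\,\sigma(\theta)+O(\sqrt{N\Delta}).$$
The value $\sigma(\theta)$ is the minimum or the maximum of $\sigma$, so it differs from $\int_0^1\sigma$. Also $\mathbb Ea_k(V_{t_n})\ge c$, by (6) and the positivity of the rates.

Let $\rho=\sqrt N\Delta^{-\eta-1/2}\max_{t\in I}\mathbb E|V_t-\tilde V_t|$. Hölder's inequality gives
$$\|Y_i-\tilde Y_i\|_2\le\|Y_i-\tilde Y_i\|_1^{1/3}\|Y_i-\tilde Y_i\|_4^{2/3}\le C\rho^{1/3}.$$
Comparing the two expectations, we obtain $c\le C(\sqrt{N\Delta}+\rho+\rho^{1/3})$. Hence $\rho$ is bounded below when $N\Delta$ is small. ∎

In the range $N\Delta\le c$, the bound of Theorem 1(i) is thus sharp in both $\Delta$ and $N$.

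## 3 Weak order for the diffusion and for the Hawkes network

We now compare the diffusion with the Gaussian scheme, and the cascade with the Poisson scheme. One proof covers both cases.

### 3.1 The order is determined by the depth

For $0\le d\le\eta$, put $q=2\lfloor d/2\rfloor+2$, except that $q=1$ when $d=0$ and $\theta=0$. By (4), $q-1$ is the first index $j\ge d$ with $F_j\ne0$. For functions of the potentials we may take $d=\eta$, and then $q=p$.

**Theorem 3 (Weak superconvergence).** *Suppose that (A) holds. Let $\theta\in\{0,1/2\}$, and let $g\in\mathcal E$ depend only on coordinates of depth at least $d$. For both the diffusion and the cascade:*

*(i) The corrected scheme started from $x_0$ satisfies*
$$\sup_{n\ge i_0}\big|\mathbb Eg(\tilde X_{t_n})-P_{t_n}g(x_0)\big|\le C_N\Delta^q .$$
*If the supremum is restricted to $t_n\le T$, the constant can be chosen independent of $N$.*

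*(ii) The plain scheme satisfies $|\pi^\Delta(g)-\pi(g)|\le C_N\Delta^q$.*

The proof rests on the following property of the operators $\mathcal B_0=\mathcal B$ and $\mathcal B_{j+1}=[\mathcal A,\mathcal B_j]$.

**Lemma 3 (Vanishing brackets).** *One has $[\mathcal B_i,\mathcal B_j]=0$ for $i+j\le p-2$. If $g$ depends only on coordinates of depth at least $d$, then $\mathcal B_jg=0$ for $j<d$.*

*Proof.* The operator $\mathcal B_j$ is the $j$-th derivative at $t=0$ of
$$\mathcal B(t)=S_t\mathcal BS_{-t}=\sum_ka_k(e^{tA}x)\,D_k[e^{-tA}e_k].$$
By (1), the coordinates of $e^{-tA}e_k$ of depth at least $d$ are $O(t^d)$. This gives the second claim.

For the first claim, let $g\in\mathcal E$ be arbitrary. A displacement of $x$ along $e^{-tA}e_k$ moves the argument of $a_l(e^{sA}x)$ along $v(e^{(s-t)A}e_k)$, which is $O(|t-s|^\eta)$. Hence, for fixed $x$,
$$\mathcal B(t)\mathcal B(s)g(x)=\sum_{k,l}a_k(e^{tA}x)\,a_l(e^{sA}x)\,D_k[e^{-tA}e_k]\,D_l[e^{-sA}e_l]\,g(x)+O(|t-s|^\eta).$$
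The operators $D_k[z]$ commute with each other, so the double sum is symmetric in $(t,s)$. The smooth function $[\mathcal B(t),\mathcal B(s)]g(x)$ is therefore $O(|t-s|^\eta)$. Its Taylor polynomial of degree $\eta$ at the origin must be a multiple of $(t-s)^\eta$. The function is also antisymmetric, so this multiple is zero when $\eta$ is even. In both cases, all Taylor coefficients of total degree at most $p-2$ vanish. ∎

*Proof of Theorem 3.* Let $Q_w=S_{\theta\Delta}K_{w\Delta}S_{(1-\theta)\Delta}$ be the transition operator of a step with weight $w$, and let $Q=Q_1$.

*Step 1: formal identities.* We compute with formal power series in $\Delta$ whose coefficients are operators on $\mathcal E$. The sign $\equiv$ denotes equality modulo $\Delta^{p+1}$. For a scalar series $E(z)=\sum_jE_jz^j$, set
$$\langle E\rangle=\sum_jE_j\Delta^{j+1}\mathcal B_j .$$
Then $e^{t\Delta\mathcal A}\langle E\rangle e^{-t\Delta\mathcal A}=\langle e^{tz}E\rangle$. By Lemma 3, any two series of this form commute modulo $\Delta^{p+1}$.

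The series $R(t)=e^{t\Delta(\mathcal A+\mathcal B)}e^{-t\Delta\mathcal A}$ solves $R'=R\,\langle e^{tz}\rangle$. Consequently,
$$P_\Delta\equiv e^{\langle(e^z-1)/z\rangle}e^{\Delta\mathcal A},\qquad Q_w=e^{\langle we^{\theta z}\rangle}e^{\Delta\mathcal A}.$$
The definition of $F$ can be written as $e^{\theta z}-e^zF=(e^z-1)/z-F$. Therefore
$$Qe^{-\langle F\rangle}\equiv e^{-\langle F\rangle}P_\Delta .$$
Since $2\eta+1\ge p$, condition (5) also gives
$$Q_{w_0}\cdots Q_{w_{i_0-1}}\equiv e^{\langle\sum_i(w_i-1)e^{(i+\theta)z}\rangle}Q^{i_0}\equiv e^{\langle F\rangle}Q^{i_0}.$$

*Step 2: remainders.* Call a family of operators $R_\Delta$ on $\mathcal E$ an $O(\Delta^n)$ if it has the following property. For every $m$ there is $m'$ such that, for every $r$, there are $r'$ and $C$ with $\|R_\Delta g\|_{m,r'}\le C\Delta^n\|g\|_{m',r}$. Orders add under composition.

The operators $\mathcal A$, $\mathcal B$ and $S_t$ are $O(1)$. By Lemma 1(i), so are $P_t$ and $K_t$ for bounded $t$. Iterating Dynkin's formula shows that each semigroup agrees with its formal series, up to a remainder of the corresponding order.

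Let $G$ and $H$ be the truncations of $e^{\langle F\rangle}$ and $e^{-\langle F\rangle}$ after degree $p$. Both fix constants. Step 1 now implies
$$HG-I,\qquad QH-HP_\Delta,\qquad Q_{w_0}\cdots Q_{w_{i_0-1}}H-P_{t_{i_0}}\qquad\text{are all }O(\Delta^{p+1}).\tag{11}$$

*Step 3: summation.* Put $u_j=P_{t_j}Gg$. Then
$$Q^ng-Hu_n=Q^n(g-HGg)+\sum_{j<n}Q^{n-1-j}(QH-HP_\Delta)u_j .$$
The operator $QH-HP_\Delta$ annihilates constants. By (11) and Lemma 1(ii), for some $r$,
$$\|(QH-HP_\Delta)u_j\|_{0,r}\le C_N\Delta^{p+1}e^{-\lambda t_j}.$$
By (6), the powers of $Q$ are uniformly bounded for $\|\cdot\|_{0,r}$. Thus
$$\sup_n\|Q^ng-Hu_n\|_{0,r}\le C_N\Delta^p.\tag{12}$$
Use (12) at the index $n-i_0$, apply $Q_{w_0}\cdots Q_{w_{i_0-1}}$, and use the last estimate in (11). For the corrected scheme this gives
$$\big|\mathbb Eg(\tilde X_{t_n})-P_{t_n}Gg(x_0)\big|\le C_N\Delta^p.$$
For $t_n\le T$, Lemma 1(i) can replace Lemma 1(ii) throughout, and the constant is then independent of $N$. Integrating (12) against $\pi^\Delta$ and letting $n\to\infty$ gives
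$$|\pi^\Delta(g)-\pi(Gg)|\le C_N\Delta^p.\tag{13}$$

Finally, by Lemma 3 and the definition of $q$, the series $\langle F\rangle g$ has no term of degree below $q$. Hence $\|Gg-g\|_{0,r}\le C\Delta^q$ for some $r$. Since $q\le p$, both claims follow. ∎

**Remark 1.** Estimate (13) holds for every $g\in\mathcal E$. Applying it to $Hg$ gives $|\pi^\Delta(Hg)-\pi(g)|\le C_N\Delta^p$. So the stationary averages of all memory variables can also be computed at order $p$, by changing the test function.

**Remark 2.** For a smooth function of the potentials of the Hawkes network at a fixed time, the corrected Poisson scheme reaches a bias $\epsilon$ with $O(\epsilon^{-1/p})$ Poisson variables per trajectory. This count is uniform in $N$, and no diffusion approximation is involved.

### 3.2 An exact formula for the bias

**Proposition 2 (Sharpness of the weak order).** *Suppose that (A) holds. Let $x^{k,j}$ have depth $d\le\eta$, and put $g(x)=x^{k,j}-c_k\nu_k^{-d-1}a_k(x)$. For the plain Lie–Trotter scheme, with either kind of kick,*
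$$\pi^\Delta(g)-\pi(g)=c_k\,\pi^\Delta(a_k)\,\frac{(-1)^d}{d!}\,\Delta^{d+1}F^{(d)}(\nu_k\Delta).\tag{14}$$
*This is of exact order $\Delta^q$ as $\Delta\to0$. The same holds for the Strang scheme when $f_{k+1}$ is constant.*

*Proof.* At equilibrium, (1) gives $\pi(x^{k,j})=c_k\pi(a_k)\int_0^\infty e^{-\nu_ks}s^d/d!\,ds$. Hence $\pi(g)=0$.

In both cases of the statement, a stationary kick has mean $\Delta\pi^\Delta(a_k)$. By (3),
$$\pi^\Delta(x^{k,j})=c_k\pi^\Delta(a_k)\,\frac{(-\partial_\nu)^d}{d!}\Big(\Delta\sum_{l\ge1}e^{-\nu(l-\theta)\Delta}\Big)\Big|_{\nu=\nu_k}.$$
The expression in parentheses equals $1/\nu+\Delta F(\nu\Delta)$, which proves (14). The first non-zero term of $F^{(d)}$ has degree $q-1-d$, and $\pi^\Delta(a_k)\ge c$ by (6). ∎

Taking $\eta_k=\eta$ and $j=1$ makes $g$ a function of the potentials. Their stationary weak order under the Lie–Trotter scheme is therefore exactly $p$, for every network satisfying (A).

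The derivation of (14) needs no smoothness of the rates and works at every depth. It thus applies to the experiments of CMT. For the Lie–Trotter scheme with $\nu_k=1$ and $\Delta=0.7$, it gives these relative errors in the ratio of a stationary mean to the mean input rate.

| Depth | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Relative error | $-31\%$ | $-4.0\%$ | $-0.096\%$ | $+0.030\%$ |

In those experiments the two potentials have depths 3 and 2. This agrees with the observed contrast between the potentials and the last memory variables.

## Conclusions

Under (A), a longer Erlang memory makes the simplest splitting schemes more accurate for the membrane potentials. At equilibrium, or after an initial correction, their optimal pathwise order on bounded intervals is $\eta+1/2$. Their weak order for smooth test functions is at least $2\lfloor\eta/2\rfloor+2$. The weak bound also holds for the binned Hawkes model, viewed as an approximation of the spiking network.

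We have not determined how the equilibrium constants depend on $N$. Nor have we found the exact orders for rates of limited smoothness. The piecewise defined rates in the experiments of CMT are of this kind and do not satisfy (A).

## A Proofs

### A.1 Proof of Lemma 1

*Part (i).* For the diffusion, the derivatives of the coefficients are bounded uniformly in $N$. On $[0,T]$, the derivatives of the stochastic flow therefore have moments of all orders, uniformly in $x$ and $N$. Differentiate $\mathbb Eg(X_t)$ and apply the Cauchy–Schwarz inequality and (6).

For the cascade with $N$ fixed, $\mathcal B$ is bounded for $\|\cdot\|_{m,r}$. The perturbation series around $S_t$ shows that $u_t=P_tg$ is smooth, with norms locally bounded in $t$. Let $z_s=e^{sA}z$. Differentiating $s\mapsto P_s\partial^m_{z_s}u_{t-s}$ and integrating over $[0,t]$ gives
$$\partial_z^mu_t=P_t\partial_{z_t}^mg+\sum_k\sum_{l<m}\binom ml\int_0^tP_s\Big[(\partial_{z_s}^{m-l}a_k)\,D_k[e_k]\,\partial^l_{z_s}u_{t-s}\Big]ds.\tag{15}$$
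We have $\|D_k[e_k]u\|_{0,r}\le C\|u\|_{1,r}$ uniformly in $N$. So (6) and Grönwall's lemma prove the bound for $P_t$. The arguments for $K_t$ are the same with $A=0$, since (6) then still holds on bounded time intervals.

*Part (ii) for $m=0$.* We first show that
$$\|P_t(x,\cdot)-\pi\|_{TV}\le C_N(1+|x|)e^{-\lambda t}.\tag{16}$$
For the diffusion, existence and uniqueness of $\pi$ and the bound (16) are contained in Proposition 1 of CMT.

For the cascade we use Harris' theorem (Hairer and Mattingly, 2011). It yields a unique invariant law and (16) if two conditions hold for some $t$. The first is $P_t|\cdot|\le\frac12|\cdot|+C_0$. The second is that the laws $P_t(x,\cdot)$, $|x|\le5C_0$, dominate a common non-zero measure. By (6), the first condition holds for all large $t$, with $C_0$ independent of $t$.

For the second, consider the event that there are exactly $\eta_k+1$ jumps along each $e_k$ up to time $t$, all during $[t-1,t]$. On this event, their ordered ages $y_{k,l}\in(0,1)$ have a density bounded below, uniformly in $|x|\le5C_0$. Moreover,
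$$\bar X_t=e^{tA}x+\sum_{k,l}\varepsilon_ke^{y_{k,l}A}e_k .$$
The Jacobian of the sum has columns $\varepsilon_kAe^{y_{k,l}A}e_k$. For distinct ages they are independent, by (1) and Vandermonde's determinant. Thus the law of $\bar X_t-e^{tA}x$ dominates a multiple of Lebesgue measure on a ball that depends on neither $t$ nor $x$. For large $t$, the shift $e^{tA}x$ is smaller than half its radius. This proves the second condition.

For both processes, the Cauchy–Schwarz inequality gives
$$|P_tg(x)-\pi(g)|\le C\|P_t(x,\cdot)-\pi\|_{TV}^{1/2}\big(P_t(g^2)(x)+\pi(g^2)\big)^{1/2}.$$
Together with (6) and (16), this settles the case $m=0$.

*Derivatives for the cascade.* We may assume $\pi(g)=0$. In (15), use $|z_s|\le e^{-\gamma s}|z|$ and $\|D_k[e_k]u\|_{0,r}\le C_N\|u\|_{0,r}$. The integral then involves only derivatives of $u_{t-s}$ of order less than $m$, with the weight $e^{-m\gamma s}$. Exponential decay follows by induction on $m$, decreasing $\lambda$ if necessary.

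*Derivatives for the diffusion.* It suffices to prove
$$\|P_1g\|_{m,r'}\le C_N\|g\|_{0,r}.\tag{17}$$
Indeed, we can then apply (17) to $P_{t-1}g-\pi(g)$ for $t\ge1$, and use (i) for $t\le1$.

Let $J_s=\partial X_s/\partial x$. The Malliavin matrix of $X_1$ is
$$\Gamma=J_1\Big(\sum_k\varepsilon_k\int_0^1a_k(X_s)\,(J_s^{-1}e_k)(J_s^{-1}e_k)^T\,ds\Big)J_1^T .$$
The process $J^{-1}$ solves a linear equation with bounded coefficients. Hence $\Xi=1+\|J^{-1}\|_{C^{1/3}[0,1]}$ has moments of all orders, uniformly in $x$. The nonlinear coefficients depend only on the potentials, so $d(J_s^{-1}z)=-J_s^{-1}Az\,ds$ whenever $v(z)=0$.

Fix a unit vector $u$, and choose $k$ such that the $k$-th block of $u$ has norm at least $c$. Put $y(s)=e^{-\nu_ks}u^TJ_s^{-1}e_k$. For $l\le\eta_k$,
$$y^{(l)}(s)=(-1)^le^{-\nu_ks}u^TJ_s^{-1}(A+\nu_kI)^le_k,\qquad |y^{(l)}(0)|=|u^{k,\eta_k+1-l}|.$$
Taylor's formula therefore gives, for $\tau\le1$,
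$$\|y\|_{L^2[0,\tau]}\ge\tau^{\eta_k+1/2}\big(c-C\,\Xi\,\tau^{1/3}\big).$$
Take $\tau$ to be a small multiple of $\Xi^{-3}$, and recall that $a_k(x)\ge ce^{-C|x|}$. We obtain
$$|\Gamma^{-1}|\le C_N\,\Xi^C\exp\Big(C\sup_{s\le1}|X_s|\Big).$$
Every moment of $\Gamma^{-1}$ thus grows at most exponentially in $x$. Malliavin integration by parts (Nualart, 2006, Proposition 2.1.4) gives $\partial^\alpha P_1g(x)=\mathbb E[g(X_1)Z_\alpha]$. The weight $Z_\alpha$ is controlled by moments of $\Gamma^{-1}$ and by Sobolev norms of the flow and its derivatives, so $\|Z_\alpha\|_2\le C_Ne^{C|x|}$. This proves (17). ∎

### A.2 Proof of Lemma 2

*Step 1: the whole line.* Let $\ell_l$ be the Lagrange polynomials of the nodes $0,\dots,2\eta+1$. Uniformly in $s\in[0,1]$,
$$\Phi_0(s,\omega):=\sum_l\ell_l(s)e^{\mathrm il\omega}=e^{\mathrm is\omega}+O(\omega^{2\eta+2}).$$
Put $y(\omega)=\sin^{2\eta+2}(\omega/2)$. For some integer $n$ we have $|\Phi_0|\le1+ny\le(1+y)^n$. Hence $\Phi_1=(1-y)^n\Phi_0$ satisfies $|\Phi_1|\le1$ and has the same expansion as $\Phi_0$.

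The even trigonometric polynomial $1-\int_0^1|\Phi_1|^2ds$ is non-negative and $O(\omega^{2\eta+2})$. By the Fejér–Riesz theorem it equals $|\beta(\omega)|^2$, where $\beta$ is a polynomial in $e^{\mathrm i\omega}$ with real coefficients. In particular, $\beta(\omega)=O(\omega^{\eta+1})$.

Let $\chi$ be the Legendre polynomial of degree $2\eta+2$ on $[0,1]$, normalized in $L^2$. Define a real, bounded, compactly supported function $\phi$ by
$$\sum_{l\in\mathbb Z}\phi(s-l)e^{\mathrm il\omega}=\Phi(s,\omega):=\Phi_1(s,\omega)+\chi(s)\beta(\omega),\qquad0\le s<1 .$$
Recall that $\chi$ is orthogonal to all polynomials of degree at most $2\eta+1$. We obtain three properties.

(a) $\int_0^1|\Phi|^2ds=1$. So the integer translates of $\phi$ are orthonormal.

(b) $\Phi=e^{\mathrm is\omega}+O(\omega^{\eta+1})$. So $\sum_lU(l)\phi(s-l)=U(s)$ for $\deg U\le\eta$, first on $[0,1)$ and then on $\mathbb R$ by translation.

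(c) $\int_{\mathbb R}\phi(s)e^{-\mathrm is\omega}ds=\int_0^1\Phi e^{-\mathrm is\omega}ds=1+O(\omega^{2\eta+2})$. So $\int\phi\,U=U(0)$ for $\deg U\le2\eta+1$.

*Step 2: the boundary.* Choose $i_1\ge i_0$ such that $\phi_i:=\phi(\cdot-i-\theta)$ is supported in $(0,\infty)$ for all $i\ge i_1$. For $\deg U\le\eta$, define on $\mathbb R_+$
$$R_U=U-\sum_{i\ge i_1}U(i+\theta)\phi_i .$$
By (b), $R_U$ is supported in a bounded interval that does not depend on $U$. By (a) and (c), it is orthogonal to every $\phi_i$ with $i\ge i_1$. Let $\mathcal H$ be the space of bounded functions with these two properties. It is infinite-dimensional. We claim that
$$\int R_U^2=\sum_{i<i_1}w_iU(i+\theta)^2.\tag{18}$$

By orthogonality,
$$\int R_U^2=\int UR_U=\lim_{z\downarrow0}\Big[\int_0^\infty e^{-zs}U(s)^2ds-\sum_{i\ge i_1}U(i+\theta)\int e^{-zs}U(s)\phi_i(s)\,ds\Big].$$
The derivative of order $2\eta+2$ of $e^{-zs}U(s)$ is $O(z^{\eta+2}e^{-zs/2})$. By (c), the last integral equals $e^{-z(i+\theta)}U(i+\theta)+O(z^{\eta+2}e^{-zi/2})$. After multiplication by $U(i+\theta)$ and summation, these errors total $O(z)$.

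On the other hand, (5) is equivalent to
$$\sum_{i\ge0}w_ie^{-z(i+\theta)}-\frac1z=O(z^{2\eta+1}),$$
and the left-hand side extends analytically to $z=0$. Differentiating up to $2\eta$ times shows that
$$\int_0^\infty e^{-zs}U(s)^2ds-\sum_{i\ge0}w_ie^{-z(i+\theta)}U(i+\theta)^2\longrightarrow0\qquad\text{as } z\downarrow0 .$$
This proves (18).

By (18), the map $\big(\sqrt{w_i}\,U(i+\theta)\big)_{i<i_1}\mapsto R_U$ is a well-defined linear isometry from a subspace of $\mathbb R^{i_1}$ into $\mathcal H$. Extend it to an isometry of $\mathbb R^{i_1}$ into $\mathcal H$, and let $\phi_0,\dots,\phi_{i_1-1}$ be the images of the canonical basis. The family $(\phi_i)_{i\ge0}$ is then orthonormal and uniformly bounded, and it satisfies the support condition for $M$ large enough. Finally, $R_U=\sum_{i<i_1}\sqrt{w_i}\,U(i+\theta)\phi_i$, which is the required reproduction formula. ∎
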